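\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Bits}{Bits}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Vector Quantized Stochastic Optimization in Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

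\begin{abstract}
We determine, up to factors polylogarithmic in the dimension, how many bits of stochastic gradients are needed to minimize a Lipschitz convex function over the unit ball of an arbitrary norm on $\R^d$. The answer does not depend on the norm: $\tilde\Theta(d/\eps^2)$ bits are necessary and sufficient for accuracy $\eps$. Moreover, $T$ steps of mirror descent can be run with $\tilde O(\beta)$ bits per gradient on average, at an additional error of $\tilde O(\sqrt{d/(\beta T)})$. Tight bounds were previously known for $\ell_p$ norms, while the standard reduction to the Euclidean case gives $O(d^2/\eps^2)$ bits for a general norm. Our quantizer uses a hierarchy of point sets that changes with the iterate. The point sets come from a covering theorem for log-concave distributions, which also proves Lata{\l}a's Sudakov minoration conjecture up to a polylogarithmic factor in the dimension.
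\end{abstract}

\section{Introduction}

In distributed stochastic gradient descent, workers compute noisy gradients and send them to a parameter server. When the model is large, these messages dominate the cost of training, so they are quantized. A coarser quantizer shortens each message but increases the number of iterations. The quantity to minimize is the total number of bits that the server receives before it holds a good solution.

In Euclidean space this tradeoff is understood. Gandikota, Kane, Maity and Mazumdar \cite{vqsgd} showed that an unbiased estimate of a unit vector with norm at most $R$ takes $\Theta(d/R^2)$ bits, up to an additive logarithmic term. With such estimates, gradient descent reaches accuracy $\eps$ in $O(R^2/\eps^2)$ iterations. The parameter $R$ cancels, and the total is about $d/\eps^2$ bits.

Many problems are posed in other norms, such as the $\ell_1$ and $\ell_\infty$ norms, the spectral and nuclear norms, and norms that encode structured sparsity. The choice matters a great deal. Depending on the norm, the number of iterations ranges from $1/\eps^2$ to $d/\eps^2$, and the number of bits that one gradient needs ranges from $\log d$ to $d$. For $\ell_p$ norms the two effects offset each other \cite{limits,acmt}, as one sees from quantizers built on coordinates. For a general norm, John's theorem and a Euclidean quantizer give only $O(d^2/\eps^2)$ bits. This leaves open whether some geometry makes gradient compression polynomially harder, or polynomially easier.

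\paragraph{Our Contribution:}
We show that neither happens. Let $K$ be the unit ball of any norm on $\R^d$. Let $\Bits(K,\eps)$ be the least expected number of bits with which convex functions can be minimized over $K$ to accuracy $\eps$, from stochastic gradients of dual norm at most one. With $\ell=\log_2(4d)$ and absolute constants $c,C>0$, we prove in Theorem~\ref{thm:main} that
\[
\frac{c}{\ell^{4}}\cdot\frac{d}{\eps^2}\;\le\;\Bits(K,\eps)\;\le\;\ell^{C}\cdot\frac{d}{\eps^2}
\qquad\text{for all }0<\eps<c/\ell^2 .
\]
The lower bound holds for every algorithm and for adaptive, biased and variable-length quantizers.

The scheme also preserves the iteration count. Take any instance of mirror descent that runs for $T$ steps. With $\beta\ell^{C}$ bits per step on average, our scheme matches its guarantee up to an additive $O(\sqrt{d\ell/(\beta T)})$. By the lower bound, this additional term is optimal in every norm up to a power of $\ell$. Table~\ref{tab:results} summarizes the results.

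\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Geometry & Upper bound & Lower bound\\
\hline
Euclidean \cite{qsgd,vqsgd,ratq} & $O(d/\eps^2)$ & $\Omega(d/\eps^2)$\\
$\ell_p$, $1\le p\le\infty$ \cite{limits,acmt} & $\tilde O(d/\eps^2)$ & $\tilde\Omega(d/\eps^2)$\\
Any norm, by reduction to the Euclidean case & $O(d^2/\eps^2)$ & --\\
\hline
Any norm (Theorem~\ref{thm:main}) & $\tilde O(d/\eps^2)$ & $\tilde\Omega(d/\eps^2)$\\
\hline
\end{tabular}
\caption{Total number of gradient bits for accuracy $\eps$. Tildes hide powers of $\log d$.}
\label{tab:results}
\end{table}

The scheme attaches a log-concave distribution to the current iterate. It measures quantization error by the moment generating function of that distribution. The worker always sends a coarse description of its gradient, and occasionally a much finer one. To remove the bias, the server gives the rare corrections a large weight. A bound on the variance is then insufficient, and we need point sets that control large deviations.

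Finding these point sets is the main difficulty. For a Gaussian distribution they come from Sudakov's inequality. Its extension to all log-concave distributions was conjectured by Lata{\l}a \cite{latala} and, in a dual form, by Mendelson, Milman and Paouris \cite{mmp}. We prove the extension with a polylogarithmic loss (Theorem~\ref{thm:cover} and Corollary~\ref{cor:sudakov}).

Our results concern communication only. We prove that the point sets exist, and we do not claim that they can be built or searched efficiently.

\paragraph{Organization:}
Section~\ref{sec:rel} reviews earlier work. Section~\ref{sec:prelim} defines the model and states the results that we quote. Section~\ref{sec:scheme} describes the quantizer and analyzes it for any point sets that satisfy one condition. Section~\ref{sec:constr} proves the lower bound and then constructs the point sets.

\section{Related Work}\label{sec:rel}

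{\bf Gradient Quantization:}
Unbiased Euclidean quantizers with convergence guarantees appear in \cite{qsgd,dme,vqsgd,ratq}. The closest work to ours is by Mayekar and Tyagi \cite{limits} and by Acharya, Canonne, Mayekar and Tyagi \cite{acmt}. They treat $\ell_p$ geometries and prove lower bounds that allow adaptive quantizers. A recent Euclidean lower bound is given in \cite{kim}. Our lower bound uses the Fisher information method of Barnes, Han and \"Ozg\"ur \cite{bho}. Removing bias by a randomly chosen multilevel correction is a standard Monte Carlo device \cite{rg}, and it has been applied to gradient compression in \cite{zhl}. A different line of work gives each machine an entire function and studies arbitrary protocols \cite{ak,ghadiri}.

{\bf Optimization in General Norms:}
Mirror descent is due to Nemirovski and Yudin \cite{ny}. With a suitable regularizer it is nearly optimal for online learning in any geometry \cite{sst}. We add to its regularizer the entropic barrier of Bubeck and Eldan \cite{be}. Adapting a gradient estimator to the local geometry of a barrier is an idea from bandit optimization \cite{ahr}.

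{\bf Sudakov Minoration:}
The conjecture was verified for several classes of distributions and sets in \cite{latala,mmp}. The general estimates that we know of lose a power of the dimension or of the order of the moment \cite{latala,mmp,ln}. Our proof rests on Klartag's bound for the Poincar\'e constant \cite{klartag} and on the comparison of log-concave and Gaussian vectors \cite{el,bk}. It also borrows three known techniques: the third-moment estimate used in stochastic localization \cite{eldan}, the Hamilton--Jacobi approach to transport inequalities \cite{bgl}, and variance reduction by repeated conditioning, as in \cite{rt}.

\section{Preliminaries}\label{sec:prelim}

Fix a norm $\|\cdot\|$ on $\R^d$ with unit ball $K$. Its dual norm is $\|\cdot\|_*$, with unit ball $K^\circ$. The Euclidean norm is $|\cdot|$, with unit ball $\B$, and $G$ is a standard Gaussian vector. We write $N(A,A')$ for the least number of translates of $A'$ that cover $A$. Throughout, $\ell=\log_2(4d)\ge2$, and $c,C$ are positive absolute constants that may change from line to line. Unless a base is shown, logarithms and information quantities are in natural units.

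\begin{definition}
An \emph{oracle} for a convex function $f:K\to\R$ answers a query $x$ with a random vector $g\in K^\circ$ whose conditional mean, given the past, is a subgradient of $f$ at $x$.

A \emph{protocol} has finitely many rounds. In each round, the server uses the earlier messages and a shared random seed to choose a query, a finite prefix-free binary code, and a possibly randomized encoder into that code. The oracle's answer is encoded, and the server receives the codeword. At the end the server outputs $\hat x\in K$.

The \emph{error} is $\E f(\hat x)-\min_Kf$, and the \emph{cost} is the expected total length of the messages. Both are taken in the worst case over $f$ and its oracle. $\Bits(K,\eps)$ is the infimum of the cost over protocols with error at most $\eps$.
\end{definition}

As in \cite{vqsgd,limits,acmt}, only the messages sent to the server are counted. An invertible linear change of variables does not change $\Bits(K,\eps)$.

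A distribution is \emph{log-concave} if it has a density whose logarithm is concave. It is \emph{isotropic} if it has mean $0$ and covariance $I_d$. For a compactly supported log-concave $\mu$, let
\[
\Lambda_\mu(\theta)=\log\int e^{\ip{\theta}{x}}\,d\mu(x),\qquad
\Lambda_\mu^*(z)=\sup_\theta\ \ip{\theta}{z}-\Lambda_\mu(\theta).
\]
The \emph{tilt} of $\mu$ by $\theta$ is the distribution proportional to $e^{\ip\theta x}d\mu(x)$. Every $z$ in the interior of the support is the mean of exactly one tilt. Its parameter is $\nabla\Lambda_\mu^*(z)$, and its relative entropy with respect to $\mu$ is $\Lambda_\mu^*(z)$. We often use the Gibbs inequality
\[
\E_Q\,\varphi\le\KL Q\mu+\log\E_\mu\,e^{\varphi}.
\]
The quadratic Wasserstein distance is denoted by $W_2$. We need the following known results.

\begin{fact}[Klartag \cite{klartag}]\label{f:kls}
There is $\psi=\psi(d)$ with $1\le\psi^2\le C\ell$ such that every log-concave $X$ in $\R^d$ with $\Cov(X)\preceq\sigma^2I_d$ satisfies $\Var h(X)\le\psi^2\sigma^2\,\E|\nabla h(X)|^2$ for all locally Lipschitz $h$.
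\end{fact}

\begin{fact}[See \cite{bgvv}]\label{f:lc}
\leavevmode
\begin{enumerate}
\item[(a)] (Pr\'ekopa) Marginals of log-concave functions are log-concave.
\item[(b)] (Brascamp--Lieb) A density of the form $e^{-b|x|^2}$ times a log-concave function has covariance at most $I_d/(2b)$.
\item[(c)] (Borell) For a log-concave $X$, a seminorm $n$ and $p\ge q\ge1$, we have $\|n(X)\|_{L_p}\le C\frac pq\|n(X)\|_{L_q}$. Consequently, an isotropic log-concave $\mu$ satisfies $\Lambda_\mu(v)\le|v|^2$ for $|v|\le c$.
\end{enumerate}
\end{fact}

\begin{fact}\label{f:geom}
\leavevmode
\begin{enumerate}
\item[(a)] (Figiel, Tomczak-Jaegermann and Pisier; see \cite{pisier}) After a suitable linear change of variables, $\E\|G\|\cdot\E\|G\|_*\le Cd\ell$.
\item[(b)] (Sudakov; see \cite{pisier}) $\log N(\cT,r\B)\le C\,(\E\sup_{t\in\cT}\ip tG)^2/r^2$ for every bounded $\cT\subset\R^d$.
\item[(c)] (Artstein, Milman and Szarek \cite{ams}) $\log N(\B,CA^\circ)\le C\log N(A,\B)$ for every symmetric convex body $A$, where $A^\circ$ is its polar.
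\end{enumerate}
\end{fact}

\begin{fact}[Eldan and Lehec \cite{el}, with Fact~\ref{f:kls}; Bizeul and Klartag \cite{bk}]\label{f:compare}
For every isotropic log-concave $X$ and every seminorm $n$ on $\R^d$,
\[
\ell^{-C}\,\E\,n(G)\;\le\;\E\,n(X)\;\le\;\ell^{C}\,\E\,n(G).
\]
\end{fact}

\section{Quantization Scheme}\label{sec:scheme}

We describe the scheme for general point sets. Their sizes are bounded in Section~\ref{sec:constr}.

Let $\nu$ be the uniform distribution on $2K$. For $x\in K$, let $X$ be distributed as the tilt of $\nu$ with mean $x$, and put
\[
\Lambda_x(v)=\log\E\,e^{\ip v{X-x}},\qquad \bar\Lambda_x(v)=\Lambda_x(v)+\Lambda_x(-v).
\]
The function $\Lambda_x$ is convex, nonnegative and zero at the origin. Hence $\Lambda_x(sv)\le\bar\Lambda_x(v)$ for $|s|\le1$. Since $|\ip vX|\le2\|v\|_*$, Hoeffding's lemma gives
\begin{equation}\label{eq:hoeffding}
\Lambda_x(v)\le2\|v\|_*^2 .
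\end{equation}

The scheme has two parameters, an integer $1\le\beta\le d$ and a step size $0<\eta\le\beta/6$. Let $J$ be the least positive integer with $2^J\beta\ge d$, so that $J\le\ell$. For $0\le j\le J$ set
\[
k_j=2^j\beta,\qquad \lambda_j=6\eta\,2^j\le k_j .
\]
At the query $x$ we use finite point sets $\cC_0,\dots,\cC_J\subset\R^d$, which may depend on $x$. We require that every $g\in K^\circ$ has a representative $q_j(g)\in\cC_j$ with
\begin{equation}\label{cond}
\bar\Lambda_x\big(\lambda_j\,(q_j(g)-g)\big)\le\frac{\lambda_j^2}{k_j}.
\end{equation}

For $j<J$ the representative is deterministic. The last set $\cC_J$ is an explicit grid. Write $g$ in an Auerbach basis of $\|\cdot\|_*$, so that the basis vectors have norm one and the coordinates of $g$ lie in $[-1,1]$. Round each coordinate at random, without bias, to an adjacent multiple of $1/(3d^2)$. The result $q_J(g)$ has mean $g$ and satisfies $\|q_J(g)-g\|_*\le1/(3d)$. Since $k_J\le2d$, inequality \eqref{eq:hoeffding} gives Condition~\eqref{cond} for $j=J$. The grid has $(6d^2+1)^d$ points.

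To quantize, the server draws a level $j\in\{1,\dots,J\}$ with probability $2^{-j}$, and draws no level with the remaining probability. The quantized gradient is
\[
Q_x(g)=\begin{cases}
q_0(g)+2^j\big(q_j(g)-q_{j-1}(g)\big)&\text{if level $j$ is drawn,}\\
q_0(g)&\text{if no level is drawn.}
\end{cases}
\]

\begin{lemma}\label{lem:unbiased}
$\E\,Q_x(g)=g$ for every $g\in K^\circ$.
\end{lemma}
\begin{proof}
Averaging over the level gives a telescoping sum equal to $q_J(g)$, whose mean is $g$.
\end{proof}

\begin{remark}\label{rem:bits}
The worker sends the indices of at most three points. If $\log|\cC_j|\le\ell^Ck_j$ for all $j$, then the expected message length is at most $\ell^{C}\big(k_0+\sum_{j=1}^J2^{-j}(k_j+k_{j-1})\big)$, which is at most $\ell^C\beta$ after increasing $C$.
\end{remark}

The next lemma plays the role of the usual variance bound.

\begin{lemma}\label{lem:mgf}
Under Condition~\eqref{cond}, every $g\in K^\circ$ satisfies
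\[
\E\,\Lambda_x\big(\eta\,(g-Q_x(g))\big)\le\frac{30J\eta^2}{\beta}.
\]
\end{lemma}
\begin{proof}
Let $r_j=g-q_j(g)$. If level $j$ is drawn, then $\eta(g-Q_x(g))$ is the average of the three vectors
\[
3\eta\,r_0,\qquad 3\eta2^j\,r_j,\qquad -3\eta2^j\,r_{j-1}.
\]
Their coefficients are at most $\lambda_0$, $\lambda_j$ and $\lambda_{j-1}$ in absolute value. Since $\lambda_j^2/k_j=36\eta^22^j/\beta$, convexity and Condition~\eqref{cond} bound the value of $\Lambda_x$ by $12\eta^2(1+2^j+2^{j-1})/\beta$. If no level is drawn, the same argument gives $12\eta^2/\beta$. The average is at most $12\eta^2(1+3J/2)/\beta\le30J\eta^2/\beta$.
\end{proof}

We now turn to optimization. Let $\omega$ be a convex function that is differentiable near $K$, with Bregman divergence $D_\omega(y,x)=\omega(y)-\omega(x)-\ip{\nabla\omega(x)}{y-x}$. Define
\[
\mathrm{MD}_T(\omega)=\frac{\max_K\omega-\min_K\omega}{T}
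+\max_{x,y\in K,\ g\in K^\circ}\big(\ip g{x-y}-D_\omega(y,x)\big).
\]
This is the standard error bound for $T$ steps of mirror descent with unquantized gradients, with the step size absorbed into $\omega$. Our server adds a second regularizer. It sets $\Omega=\omega+\Lambda_\nu^*/\eta$ and queries
\[
x_t=\argmin_{x\in K}\ \Omega(x)+\sum_{s<t}\ip{\hat g_s}{x},\qquad\text{where }\hat g_s=Q_{x_s}(g_s)
\]
and $g_s$ is the oracle's answer at $x_s$. It outputs $\hat x=\frac1T\sum_{t\le T}x_t$.

\begin{theorem}\label{thm:conv}
Let $\beta T\ge d$ and $\eta=\frac16\sqrt{d\beta/(JT)}$. If Condition~\eqref{cond} holds at every $x\in K$, then
\[
\E f(\hat x)-\min_Kf\;\le\;\mathrm{MD}_T(\omega)+11\sqrt{\frac{d\ell}{\beta T}} .
\]
\end{theorem}
\begin{proof}
The hypothesis ensures $\eta\le\beta/6$. Let $F_t$ be the function that $x_t$ minimizes. Optimality of $x_t$ gives
\[
F_{t+1}(x_{t+1})-F_t(x_t)\ge\ip{\hat g_t}{x_{t+1}}+D_\Omega(x_{t+1},x_t).
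\]
Sum over $t$ and use $F_{T+1}(x_{T+1})\le F_{T+1}(u)$. For every $u\in K$ we get
\begin{equation}\label{eq:ftrl}
\sum_t\ip{\hat g_t}{x_t-u}\le\Omega(u)-\Omega(x_1)
+\sum_t\Big(\ip{\hat g_t}{x_t-x_{t+1}}-D_\Omega(x_{t+1},x_t)\Big).
\end{equation}
The uniform distribution on $u+K\subset2K$ has mean $u$ and relative entropy $d\log2$ with respect to $\nu$. By the Gibbs inequality, $0\le\Lambda_\nu^*\le d$ on $K$.

Let $\theta=\nabla\Lambda^*_\nu(x)$. For any $v$, the inequality $\Lambda_\nu^*(y)\ge\ip{\theta+v}y-\Lambda_\nu(\theta+v)$ can be rewritten as
\begin{equation}\label{eq:young}
\ip v{y-x}-D_{\Lambda^*_\nu}(y,x)\le\Lambda_x(v).
\end{equation}
Apply this with $v=\eta(g_t-\hat g_t)$. The $t$-th summand on the right of \eqref{eq:ftrl} is then at most
\[
\Big(\ip{g_t}{x_t-x_{t+1}}-D_\omega(x_{t+1},x_t)\Big)+\frac1\eta\,\Lambda_{x_t}\big(\eta(g_t-\hat g_t)\big).
\]
By Lemma~\ref{lem:unbiased} and convexity, $\E f(\hat x)-f(u)$ is at most $1/T$ times the expectation of the left side of \eqref{eq:ftrl}. Lemma~\ref{lem:mgf} now gives
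\[
\E f(\hat x)-f(u)\le\mathrm{MD}_T(\omega)+\frac d{\eta T}+\frac{30J\eta}\beta
=\mathrm{MD}_T(\omega)+11\sqrt{\frac{dJ}{\beta T}}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:md}
Every norm has a regularizer with $\mathrm{MD}_T(\omega)\le3\sqrt{d/T}$. Take $\omega=\sqrt{T/d}\;\Lambda_\nu^*$ and apply \eqref{eq:young} and \eqref{eq:hoeffding}.
\end{remark}

\section{Constructions of Point Sets and Lower Bound}\label{sec:constr}

We first show that the second term in Theorem~\ref{thm:conv} cannot be avoided in any norm. We then construct point sets of the size required by Remark~\ref{rem:bits}.

\begin{theorem}\label{thm:lb}
For every norm on $\R^d$, every protocol of cost at most $L$ has error at least
\[
\frac c{\ell^2}\,\min\Big\{1,\sqrt{d/L}\Big\}.
\]
\end{theorem}
\begin{proof}
Let $M=\E\|G\|_*$ and $M'=\E\|G\|$. By Fact~\ref{f:geom}(a) we may assume that $MM'\le Cd\ell$. We will use that the Euclidean Lipschitz constant of any norm is at most $\sqrt{\pi/2}$ times its Gaussian mean. Set
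\[
\delta=\min\big\{1,\sqrt{d/(20L)}\big\},\qquad \kappa=10^4\,MM'^2/d .
\]

\emph{The hard instances.} For $z\in\R^d$, define the convex functions
\[
F_z(x)=\max_{u\in MK^\circ}\Big(\ip u{\kappa x-z}-\tfrac12|u|^2\Big),\qquad
f_z=\frac{\delta}{5M\kappa}\,F_z .
\]
The maximizer $u_z(x)$ is the Euclidean projection of $\kappa x-z$ onto $MK^\circ$. It is $1$-Lipschitz in $z$, and $\nabla f_z(x)=\delta u_z(x)/(5M)$.

Let $\gamma$ be the standard Gaussian density and $\chi(y)=(1-\|y\|_*/(4M))_+$. Let $\rho$ be the density proportional to $\chi^2\gamma$. Since $\E\chi(G)^2\ge(3/4)^2$, we have $\rho\le\frac{16}9\chi^2\gamma$. The oracle returns
\[
\frac{\delta u_z(x)+Y}{5M},
\]
with a fresh $Y\sim\rho$ in each round. This answer is unbiased and lies in $K^\circ$.

\emph{Information in one message.} Fix the seed, the earlier messages and $z$. The probability of a message $W$ is a continuously differentiable function of the shift $h=\delta u_z(x)$. Its logarithmic gradient in $h$ is $\E[\,Y-2\nabla\chi(Y)/\chi(Y)\mid W]$.

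Let $b$ be the expected length of $W$. If the code consists of the empty word, this gradient is zero. Otherwise $b\ge1$, and the entropy of $W$ is at most $b$. Every distribution $P$ satisfies $|\text{mean of }P|^2\le2\KL P\gamma$, so
\[
\E\big|\E[Y\mid W]\big|^2\le2\big(I(Y;W)+\KL\rho\gamma\big)\le2(b+1).
\]
Also $|\nabla\chi|^2\le\pi/32$, so $\E|\nabla\chi(Y)/\chi(Y)|^2\le\pi/18$. The logarithmic gradient therefore has mean square at most $4(b+1)+8\pi/18\le10b$.

\emph{Information in the transcript.} Let $\Pi$ consist of the seed and all messages. The logarithmic gradient in $z$ of its likelihood is a sum of martingale differences, one for each message. Since each shift is $\delta$-Lipschitz in $z$, the mean square of this sum is at most $10\delta^2L$ for almost every $z$.

Now draw the parameter $Z$ from $\gamma$. Fix the seed, apply the Gaussian logarithmic Sobolev inequality to the likelihood of each sequence of messages, and sum. After averaging over the seed, this gives
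\[
I(Z;\Pi)\le5\delta^2L\le d/4 .
\]
Hence $\E|\E[Z\mid\Pi]|^2\le d/2$. If $Z'$ is a conditionally independent copy of $Z$ given $\Pi$, it follows that $\E|Z-Z'|^2\ge d$.

\emph{The error.} Let $s=1/400$, and let $\mathcal E$ be the event $\|Z-Z'\|_*\le M/s$. By Markov's inequality, $\mathcal E$ fails with probability at most $2s$. Since $\E|Z-Z'|^4\le48d^2$, the Cauchy--Schwarz inequality gives $\E|Z-Z'|^2\mathbf 1_{\mathcal E}\ge d/2$.

In the definition of $F_Z(\hat x)$, choose $u=s(Z'-Z)\mathbf 1_{\mathcal E}\in MK^\circ$. Given $\Pi$, the pair $(Z,Z')$ is exchangeable, so $\E\ip u{\hat x}=0$ and
\[
\E F_Z(\hat x)\ge\frac{s-s^2}2\;\E|Z-Z'|^2\mathbf 1_{\mathcal E}\ge\frac d{2000}.
\]
On the other hand, the point $x=z/\max\{\kappa,\|z\|\}$ shows that
\[
\min_KF_z\le M(\|z\|-\kappa)_+\le\frac{M\|z\|^2}{4\kappa}.
\]
The Gaussian Poincar\'e inequality gives $\E\|Z\|^2\le(1+\pi/2)M'^2$, and so $\E\min_KF_Z\le d/10^4$. The average error over $Z$ is therefore at least
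\[
\frac{c\,\delta d}{M\kappa}\ge\frac{c\,\delta d^2}{(MM')^2}\ge\frac{c\,\delta}{\ell^2}.\qedhere
\]
\end{proof}

\subsection{Point sets for log-concave distributions}

The following covering theorem supplies the point sets.

\begin{theorem}\label{thm:cover}
Let $X\sim\mu$ be symmetric, log-concave and compactly supported. Let $\cT\subset\R^d$ satisfy $\E\sup_{t\in\cT}|\ip tX|\le4$. For every $k\ge1$ and $0<\lambda\le k$, there is a set $\cC$ with $\log|\cC|\le\ell^Ck$ such that every $t\in\cT$ has some $q\in\cC$ with
\[
\Lambda_\mu\big(\lambda(t-q)\big)\le\lambda^2/k .
\]
\end{theorem}

By a linear change of variables, we assume for the rest of this subsection that $\mu$ is isotropic. We write $\Lambda=\Lambda_\mu$ and study the symmetric convex bodies
\[
A_p=\{z:\Lambda^*(z)\le p\},\qquad p\ge1 .
\]
These are the means that can be reached from $\mu$ with relative entropy $p$. For a Gaussian, $A_p$ is a ball of radius $\sqrt{2p}$. In general it can contain vectors of length about $p$. We will show that it is nevertheless covered by few balls of radius about $\sqrt p$.

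The idea is to represent each point $z$ of a separated subset of $A_p$ by a distribution with mean $z$. One sample from this distribution carries little information about $z$, and yet a few samples identify $z$. The subset must therefore be small. The first lemma provides the distributions. We cannot use the tilts themselves, because their covariance may be very large in some directions.

\begin{lemma}\label{lem:transport}
For every $z\in\frac14A_p$ there is a distribution $P_z$ with mean $z$ such that
\[
\KL{P_z}\mu\le5\psi^2p,\qquad W_2(P_z,\mu)^2\le15\psi^4p+\psi^2|z|^2 .
\]
\end{lemma}
\begin{proof}
For $m,\theta\in\R^d$ and a positive semidefinite matrix $B$, define
\begin{align*}
\Phi(m,\theta,B)&=\log\int\exp\big(\ip\theta{x-m}-(x-m)^{\top}B(x-m)\big)\,d\mu(x),\\
V(m)&=\sup_{\theta,\;B\succeq0}\ \big(-\Phi(m,\theta,B)-3\tr B\big).
\end{align*}
This is the dual of minimizing the relative entropy subject to having mean $m$ and covariance at most $3I_d$. Clearly $V\ge0$. By Fact~\ref{f:lc}(a), $\Phi$ is concave in $m$.

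\emph{Step 1: if $\Lambda^*(2m)\le p$, then $V(m)\le5\psi^2p$.}
Such an $m$ lies in the interior of the support. Let $\tau$ be the parameter of the tilt with mean $m$. Then
\[
p\ge\ip\tau{2m}-\Lambda(\tau)=\ip\tau m+\Lambda^*(m).
\]
For $s\in[0,1]$, let $\Sigma_s$ be the covariance of the tilt by $s\tau$, and put $H_s=\log\Sigma_s$. We have $H_0=0$ and $\int_0^1\tau^\top\Sigma_s\tau\,ds=\ip\tau m$. In particular, both $\ip\tau m$ and $\Lambda^*(m)$ lie in $[0,p]$.

Let $x$ be drawn from the tilt by $s\tau$, and let $y=\Sigma_s^{-1/2}(x-\E x)$. Fact~\ref{f:kls} gives $\Var(y^\top H_sy)\le4\psi^2\|H_s\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. Therefore
\[
\frac12\frac d{ds}\|H_s\|_F^2
=\tr\big(H_s\,\Sigma_s^{-1/2}\dot\Sigma_s\Sigma_s^{-1/2}\big)
=\Cov\big(y^\top H_sy,\ip\tau x\big)
\le2\psi\,\|H_s\|_F\sqrt{\tau^\top\Sigma_s\tau}.
\]
Integrating and using the Cauchy--Schwarz inequality gives $\|H_1\|_F^2\le4\psi^2p$.

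Now draw $Y$ from the tilt by $\tau$. Let $\sigma_i$ be the eigenvalues of $\Sigma_1$. Let $O$ be the projection of $Y+G$ onto the span of the eigenvectors with $\sigma_i>3$, where $G$ is independent of $Y$. The Gaussian channel bound gives
\[
I(Y;O)\le\frac12\sum_{\sigma_i>3}\log(1+\sigma_i)\le\|H_1\|_F^2\le4\psi^2p .
\]
Let $P^O$ be the conditional law of $Y$, with mean $m^O$ and covariance $\Sigma^O$. Then
\[
\E\,m^O=m,\qquad \E\,\KL{P^O}\mu=\Lambda^*(m)+I(Y;O)\le5\psi^2p .
\]
Moreover $\E\Sigma^O\preceq\Cov(Y-O)\preceq3I_d$. For any $\theta$ and $B\succeq0$, concavity in $m$ and the Gibbs inequality give
\[
\Phi(m,\theta,B)\ge\E\,\Phi(m^O,\theta,B)
\ge-\E\tr(B\Sigma^O)-\E\,\KL{P^O}\mu\ge-3\tr B-5\psi^2p .
\]
This proves Step 1. In particular, $V(z)$ and $V(2z)$ are at most $5\psi^2p$.

\emph{Step 2: a path of log-concave distributions with bounded covariance.}
For $s\in[0,1]$, consider the maximization that defines $V(sz)$. Choose $0<a\le1/2$ so that the closed balls of radius $2a$ around the points $sz$ lie in the interior of the support. Apply the Gibbs inequality to the uniform distribution on the ball of radius $a$ centered at $sz+a\theta/|\theta|$ (at $sz$ if $\theta=0$). It bounds the objective by $-a|\theta|-2\tr B$ plus a constant, uniformly in $s$.

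The objective is smooth, and its Hessian in $(\theta,B)$ is negative definite because $\mu$ has a density. So it has a unique maximizer $(\theta_s,B_s)$, and the maximizers stay in a bounded set. The objective is strongly concave on bounded sets and the constraint set is fixed. Hence $(\theta_s,B_s)$ is Lipschitz in $s$.

Let $P^s$ be the log-concave distribution whose log-density with respect to $\mu$ is
\[
L_s(x)=\ip{\theta_s}{x-sz}-(x-sz)^\top B_s(x-sz)-\Phi(sz,\theta_s,B_s),
\]
and let $\Gamma_s$ be its covariance. The optimality conditions say that $P^s$ has mean $sz$ and that
\begin{equation}\label{eq:kkt}
\Gamma_s\preceq3I_d,\qquad B_s(3I_d-\Gamma_s)=0 .
\end{equation}
It follows that $\KL{P^s}\mu=V(sz)$. At $s=0$ the conditions are met by $\theta_0=0$ and $B_0=0$, so $P^0=\mu$. We set $P_z=P^1$, which satisfies the first claim of the lemma.

We record three more properties of the path.
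\begin{enumerate}
\item[(i)] $B_s\preceq I_d/6$. Let $v$ be a unit eigenvector of $B_s$ with eigenvalue $b>0$. By \eqref{eq:kkt}, the variance of $P^s$ along $v$ equals $3$. By Fact~\ref{f:lc}(a) and (b), applied to the marginal along $v$, it is at most $1/(2b)$.
\item[(ii)] $\tr(\dot B_s\dot\Gamma_s)\ge0$ for almost every $s$. Indeed, \eqref{eq:kkt} gives
\[
\tr\big((B_s-B_{s'})(\Gamma_s-\Gamma_{s'})\big)
=\tr\big(B_s(3I_d-\Gamma_{s'})\big)+\tr\big(B_{s'}(3I_d-\Gamma_s)\big)\ge0 .
\]
\item[(iii)] $\ip{\theta_1}z\le5\psi^2p$. The convex function $m\mapsto-\Phi(m,\theta_1,B_1)-3\tr B_1$ lies below $V$. At $m=z$ it equals $V(z)\ge0$ and has gradient $\theta_1$. So $\ip{\theta_1}z\le V(2z)$.
\end{enumerate}

\emph{Step 3: the length of the path.}
Fix an $s$ at which the path is differentiable. Up to an additive constant, $\dot L_s$ equals
\[
\varphi(x)=\ip{\dot\theta_s+2B_sz}{x-sz}-(x-sz)^\top\dot B_s(x-sz).
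\]
Keeping $\varphi$ fixed, we compute
\[
\Var_{P^s}(\dot L_s)=\frac{d}{ds'}\Big|_{s'=s}\E_{P^{s'}}\varphi
=\ip{\dot\theta_s}z+2z^\top B_sz-\tr(\dot B_s\dot\Gamma_s).
\]
Properties (i)--(iii) then give
\begin{equation}\label{eq:length}
\int_0^1\Var_{P^s}(\dot L_s)\,ds\le5\psi^2p+|z|^2/3 .
\end{equation}
Let $h$ be bounded and Lipschitz, and let $h_s(x)=\inf_y\big(h(y)+|x-y|^2/(2s)\big)$. This Hopf--Lax evolution satisfies $\partial_sh_s=-|\nabla h_s|^2/2$ almost everywhere. By Fact~\ref{f:kls} and \eqref{eq:kkt}, $\Var_{P^s}(h_s)\le3\psi^2\E_{P^s}|\nabla h_s|^2$. Hence
\[
\frac d{ds}\E_{P^s}h_s=-\frac12\E_{P^s}|\nabla h_s|^2+\Cov_{P^s}(h_s,\dot L_s)
\le\frac{3\psi^2}2\Var_{P^s}(\dot L_s).
\]
Kantorovich duality states that $\frac12W_2(P^1,P^0)^2=\sup_h(\E_{P^1}h_1-\E_{P^0}h)$. Integrating the last display and using \eqref{eq:length} proves the second claim.
\end{proof}

The second lemma bounds the correlation between an exact sample from $\mu$ and a vector about which it carries little information.

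\begin{lemma}\label{lem:corr}
Let $X\sim\mu$, and let $U$ be a jointly distributed random vector that takes finitely many values in $\B$. Then $\E\ip UX\le\ell^C\sqrt{I(U;X)+1}$.
\end{lemma}
\begin{proof}
Let $U'$ be a copy of $U$ that is independent of everything else. Define the seminorm
\[
n(x)=\inf\big\{s>0:\E_{U'}\exp(\ip{U'}x^2/s^2)\le2\big\}.
\]
Put $a(x)=\E_{U'}\exp(\ip{U'}x^2/4)$. Jensen's inequality gives $n(x)^2\le4(1+\log_2a(x))$. Since $\E a(G)\le\sqrt2$, we get $\E\,n(G)^2\le6$. Facts~\ref{f:compare} and \ref{f:lc}(c) then give $\E\,n(X)^2\le\ell^C$.

Apply the Gibbs inequality to the conditional law of $U$ given $X$, with the convention $0/0=0$. It gives
\[
\E\,\frac{\ip UX^2}{n(X)^2}\le I(U;X)+\log2 .
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proposition}\label{prop:entropy}
For $1\le p\le d$, we have $\log N\big(A_p,\ \ell^C\sqrt p\;\B\big)\le\ell^Cp$.
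\end{proposition}
\begin{proof}
Let $r_0=\ell^{C_0}\sqrt p$ for a sufficiently large absolute constant $C_0$, and let $r\ge r_0$. Let $S\subset\frac14A_p\cap r\B$ be a finite set whose points are at mutual distance at least $r/2$. We claim that
\begin{equation}\label{eq:local}
\log|S|\le C\psi^4p .
\end{equation}

\emph{One sample.} Let $Z$ have any distribution on $S$. Put $U=Z-\E Z$ and $v=\E|U|^2$. Given $Z$, draw $Y\sim P_Z$. By Lemma~\ref{lem:transport},
\[
\E\ip UY=v,\qquad I(Z;Y)\le\E\,\KL{P_Z}\mu\le5\psi^2p .
\]
Since $W_2^2$ is convex under mixtures, the marginal law of $Y$ has squared distance at most $15\psi^4p+\psi^2r^2\le2\psi^2r^2$ from $\mu$. Use an optimal coupling of these two laws to draw $X$ given $Y$, conditionally independently of $Z$. Then
\[
X\sim\mu,\qquad \E|Y-X|^2\le2\psi^2r^2,\qquad I(U;X)\le5\psi^2p .
\]
As $|U|\le2r$, Lemma~\ref{lem:corr} gives $\E\ip UX\le r\ell^C\sqrt p\le r^2/128$, by the choice of $C_0$. Hence
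\[
v-\frac{r^2}{128}\le\E\ip U{Y-X}=\E\big\langle\E[U\mid Y],\,Y-X\big\rangle .
\]
By the Cauchy--Schwarz inequality, observing $Y$ reduces the variance of $Z$ on average by
\begin{equation}\label{eq:drop}
\E\big|\E[U\mid Y]\big|^2\ge\frac{(v-r^2/128)_+^2}{2\psi^2r^2}.
\end{equation}

\emph{Several samples.} Now let $Z$ be uniform on $S$. Given $Z$, let $Y_1,Y_2,\dots$ be independent samples from $P_Z$. Put
\[
v_i=\E\big|Z-\E[Z\mid Y_1,\dots,Y_i]\big|^2 .
\]
This sequence is nonincreasing, and $v_0\le r^2$. Apply \eqref{eq:drop} to the posterior law of $Z$ and use Jensen's inequality. Whenever $v_i\ge r^2/64$, we get
\[
v_{i+1}\le v_i-\frac{r^2}{2^{15}\psi^2}.
\]
Thus $v_n\le r^2/64$ for $n=\lceil2^{15}\psi^2\rceil$. By Markov's inequality, the posterior mean is then at distance less than $r/4$ from $Z$ with probability at least $3/4$. In that event it determines $Z$. Fano's inequality gives
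\[
\tfrac34\log|S|\le I(Z;Y_1,\dots,Y_n)+\log2\le5n\psi^2p+\log2,
\]
which proves \eqref{eq:local}.

\emph{From local to global.} Let $A=\frac18A_p$, so that $A-A=\frac14A_p$. For $a\in A$ and $r\ge r_0$, take a maximal $(r/2)$-separated subset of $A\cap(a+r\B)$. Its translate by $-a$ satisfies the hypotheses of \eqref{eq:local}. So $A\cap(a+r\B)$ is covered by $\exp(C\psi^4p)$ balls of radius $r/2$ with centers in $A$.

Fact~\ref{f:lc}(c) implies $\Lambda^*(z)\ge c|z|-1$, and hence $A\subset Cp\,\B$. After at most $C\ell$ halvings the radius is at most $r_0$. Therefore $\log N(A,r_0\B)\le C\ell\psi^4p$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Let $p=\lambda^2/k$, so that $p\le k$. Let $a=\ell^{-C_1}$ for a sufficiently large absolute constant $C_1$. We first show that
\begin{equation}\label{eq:ballcover}
\log N\big(a\sqrt p\;\B,\ \{\Lambda\le p\}\big)\le\ell^Ck .
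\end{equation}
If $p<1$, one translate suffices by Fact~\ref{f:lc}(c). If $p>d$, then $\{\Lambda\le p\}\supset c\B$, and a volume estimate gives the bound $d\log(C\sqrt p)\le\ell^Cp$.

For $1\le p\le d$, we use the inclusion $pA_p^\circ\subset\{\Lambda\le p\}$. To check it, let $v\in pA_p^\circ$. If $z\in A_p$, then $\ip vz-\Lambda^*(z)\le p$. If $\Lambda^*(z)=sp$ with $1<s<\infty$, then $z/s\in A_p$ by convexity, so $\ip vz-\Lambda^*(z)\le0$. Taking the supremum over $z$ gives $\Lambda(v)\le p$.

Let $R=\ell^C\sqrt p$ be the radius in Proposition~\ref{prop:entropy}. Fact~\ref{f:geom}(c), applied to $A_p/R$, gives $\log N(\B,CRA_p^\circ)\le\ell^Cp$. Multiplying both sets by $p/(CR)$ proves \eqref{eq:ballcover}.

Next, Fact~\ref{f:compare} gives $\E\sup_{t\in\cT}|\ip tG|\le\ell^C$. By Fact~\ref{f:geom}(b), $\cT$ is covered by $\exp(\ell^Ck)$ balls of radius $a/\sqrt k$. So $\lambda\cT$ is covered by the same number of balls of radius $a\sqrt p$. Cover each of these using \eqref{eq:ballcover}, and divide the resulting centers by $\lambda$ to obtain $\cC$.
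\end{proof}

\subsection{The number of bits in every norm}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following statements hold for every norm on $\R^d$.
\begin{enumerate}
\item[(a)] Let $T\ge1$ and $1\le\beta\le d$ be integers, and let $\omega$ be convex and differentiable near $K$. There is a protocol with $T$ rounds, expected message length at most $\ell^C\beta$ in each round, and error at most
\[
\mathrm{MD}_T(\omega)+11\sqrt{\frac{d\ell}{\beta T}} .
\]
\item[(b)] $\Bits(K,\eps)\le\ell^Cd/\eps^2$ for all $0<\eps\le1$.
\item[(c)] $\Bits(K,\eps)\ge cd/(\ell^4\eps^2)$ for all $0<\eps<c/\ell^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Every output has error at most $2$, so in part (a) we may assume that $\beta T\ge d$. Fix $x\in K$, and let $X,X'$ be independent samples from the tilt of $\nu$ with mean $x$. Their difference is symmetric, log-concave and supported in $4K$. Its logarithmic moment generating function is $\bar\Lambda_x$.

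Apply Theorem~\ref{thm:cover} to $X-X'$ with $\cT=K^\circ$, $k=k_j$ and $\lambda=\lambda_j$. For each $j<J$, this gives a point set with $\log|\cC_j|\le\ell^Ck_j$ that satisfies Condition~\eqref{cond}. The grid $\cC_J$ obeys the same size bound. Remark~\ref{rem:bits} and Theorem~\ref{thm:conv} now give part (a).

For part (b), take $\beta=1$, $T=\lceil196\,d\ell/\eps^2\rceil$ and the regularizer of Remark~\ref{rem:md}. Part (c) follows from Theorem~\ref{thm:lb}.
\end{proof}

\subsection{Sudakov minoration}

Lata{\l}a's conjecture \cite{latala} is the following statement with an absolute constant in place of $\ell^{-C}$.

\begin{corollary}\label{cor:sudakov}
Let $X$ be symmetric and log-concave in $\R^d$, and let $p\ge2$. Let $\cT$ be a finite set with $|\cT|\ge e^p$ such that $\|\ip{s-t}X\|_{L_p}\ge\alpha$ for all distinct $s,t\in\cT$. Then
\[
\E\sup_{t\in\cT}\ip tX\ge\ell^{-C}\alpha .
\]
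\end{corollary}
\begin{proof}
By conditioning on a large ball and passing to the limit, we may assume that $X$ has compact support. By translating $\cT$, we may assume that $0\in\cT$. By scaling, we may assume that $\E\sup_t\ip tX=1$. Symmetry then gives $\E\sup_t|\ip tX|\le2$, and we must show that $\alpha\le\ell^C$.

Let $C_2$ be the constant in Theorem~\ref{thm:cover}, and put $k=p/(2\ell^{C_2})$. If $k<1$, take any two points $s\ne t$ of $\cT$. Fact~\ref{f:lc}(c) gives $\alpha\le Cp\,\E|\ip{s-t}X|\le\ell^C$.

If $k\ge1$, apply Theorem~\ref{thm:cover} with $\lambda=k$. The point set has at most $e^{p/2}$ elements, so two distinct points $s,t\in\cT$ share a representative $q$. Each of the symmetric variables $\xi=\ip{s-q}X$ and $\xi=\ip{t-q}X$ satisfies $\E e^{k|\xi|}\le2e^k$. Since $|\xi|\le e^{|\xi|-1}$, we get $\E|\xi|^k\le2$. Thus $\|\ip{s-t}X\|_{L_k}\le4$, and Fact~\ref{f:lc}(c) gives $\alpha\le Cp/k\le\ell^C$.
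\end{proof}

\section{Conclusion}

Up to logarithmic factors in the dimension, stochastic Lipschitz convex optimization over a unit ball costs $d/\eps^2$ bits of gradients in every norm. The norm determines how few iterations are possible, and a single family of unbiased quantizers distributes the bits over the iterations of mirror descent.

We have not determined the right power of $\log d$, and Corollary~\ref{cor:sudakov} does not settle the dimension-free form of Lata{\l}a's conjecture. Our messages are short on average but occasionally long, and the point sets are not explicit. It would be useful to construct them efficiently from a membership oracle for $K$. Another open problem is to find the optimal number of bits when the set of possible gradients is unrelated to the polar of the domain.

\end{document}
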